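# Robust and Efficient Imitation of Gaussian Procedures with Short Output in Fixed-design Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with $p\ge n$ covariates, at most $q$ nonzero coefficients, and i.i.d. errors from an unknown distribution $F$. The design is fixed, bounded and nearly centered, with restricted eigenvalues bounded above and below. Take any procedure with $\exp\{O(q\log p)\}$ possible outputs, such as a test or a rule selecting $O(q)$ variables. We prove that its sampling distribution under $N(0,\sigma^2)$ errors can be reproduced by a second procedure that does not depend on $F$. The total variation error vanishes uniformly over the coefficients, for each $F$ whose Fisher information exceeds $\sigma^{-2}$. It suffices that $q^3(\log p)^2(\log n)^5=o(n)$, or, for typical bounded sub-Gaussian designs, that $q\log p=o\{\sqrt n/(\log n)^3\}$. A converse holds for smooth errors with bounded score. The information threshold is optimal, and so is the order $\sqrt n$, up to logarithmic factors. Indeed, for random sign designs with $p\ge n^3$, $q=o(n)$ and, for example, Cauchy errors, some procedure with $2^{\lceil n/q\rceil}$ outputs cannot be imitated, whatever the fixed value of $\sigma$. Thus Le Cam equivalence fails even for $q=1$. The imitating procedures are not claimed to be computationally efficient.

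**KEY WORDS:** Comparison of experiments, Fisher information, Fixed design, Heavy-tailed error, High dimension, Ranks.

## 1 Introduction

Let the responses follow

$$Y=X\beta+\epsilon. \tag{1}$$

Here $X$ is a fixed $n\times p$ matrix with rows $x_i^T$, $p\ge n$, and $\beta$ has at most $q$ nonzero entries. The errors are i.i.d. with distribution $F$.

Much of the precise theory for this model assumes normal errors. Wang, Peng, Bradic, Li and Wu (2020) showed that one conclusion of that theory, the rate of the Lasso, survives under very heavy tails. Their Rank Lasso has a tuning parameter that can be simulated, because the ranks of the errors have a known distribution. They also computed the efficiency of a second-stage estimator, for fixed $q$ and coefficients large enough to be identified. Their Remark 5 points to the difficulty of reaching full efficiency in high dimensions when the error density is unknown.

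Behind these results lies a broader question. Can *everything* that is achievable with normal errors of variance $1/I(F)$, where $I(F)$ is the Fisher information, also be achieved with errors from an unknown $F$? Two obstacles stand in the way.

The first is that efficiency theory mostly concerns a few coefficients at a time. This is so for classical adaptation (Hájek, 1962; Stone, 1975; Bickel, 1982) and for the high-dimensional one-step estimator of Loh (2021). Recent work on choosing losses and rank scores (Feng et al., 2024; Tu et al., 2026) likewise optimizes an asymptotic variance. Such results do not determine, for example, which distributions of the selected model are attainable when signals are weak and covariates are correlated.

The second is that the usual tool for treating all problems together, Le Cam equivalence, is unavailable. In smooth nonparametric regression the data can be converted into Gaussian data (Grama and Nussbaum, 2002; Cai and Zhou, 2009). Lou, Bresler and Pananjady (2024) give coordinatewise conversions for certain known error laws, where accuracy is gained by raising the target variance. We show that in model (1), with heavy-tailed errors, conversion can be impossible at every fixed variance.

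We therefore imitate the *output* of a Gaussian procedure instead of its input. The answer then depends on the number $k$ of possible outputs.

- Under the design conditions of Section 2.3 and the growth condition (3), every $k$-valued procedure for $N(0,\sigma^2)$ errors can be imitated in total variation. One imitation serves every $F$ with $I(F)>\sigma^{-2}$. No moment, symmetry, density or minimum signal condition is imposed.
- Under the same conditions, if $F$ is smooth with bounded score and $I(F)<\sigma^{-2}$, the imitation can be reversed. Gaussian lower bounds then transfer as well.
- On random sign designs with $p$ a sufficiently large power of $n$, imitation succeeds when $q(q+\log k)$ is below $n$ by a polylogarithmic factor. For errors with bounded score and $q=o(n)$, it fails once $\log_2k\ge\lceil n/q\rceil$.

The main new tool is a dimension-free inequality comparing two experiments over all problems with $k$ actions. Section 2 gives the construction and the main theorems. Section 3 treats adaptation and the limits of imitation, and Section 4 concludes. All proofs are in the Appendix.

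## 2 The methodology

### 2.1 Background

Write $N_\sigma=N(0,\sigma^2)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define

$$I(F)=\sup_g\int(2g'-g^2)\,dF, \tag{2}$$

where $g$ ranges over smooth functions of compact support. This equals $\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and is infinite otherwise (Huber, 1981, Section 4.4).

A *$k$-valued procedure* is a possibly randomized map from the data into a given set of $k\ge2$ elements. For procedures $T,T'$ with the same output set, put

$$\Delta(T',F';\,T,F)=\sup_{\|\beta\|_0\le q}\mathrm{TV}\big\{\mathcal L_{\beta,F'}(T'(Y)),\ \mathcal L_{\beta,F}(T(Y))\big\}.$$

If $\Delta\to0$, the two procedures have asymptotically the same risk function for every loss with values in $[0,1]$. Comparison through $k$-action problems is classical; see Torgersen (1970, 1991).

Many procedures have $\log k=O(q\log p)$. Examples are tests and rules selecting $O(q)$ variables. So are rules reporting $O(q)$ estimates, p-values or interval endpoints, rounded to a grid of polynomial size.

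### 2.2 The new method

Split the rows into two halves. We replace the Gaussian responses by the actual responses one half at a time, a device used by Nussbaum (1996). Each replacement has four steps.

1. Compute the Rank Lasso on the other half, and form residuals on the present half.
2. Use $O(\sqrt n)$ of these residuals to estimate a smoothed score function that is constant on $J$ bins of equal probability.
3. Add a little normal noise to the remaining residuals. Draw as many uniform labels from $\{1,\ldots,J\}$, sort them, and assign them by rank.
4. Apply to the labels a rule whose output law is close to that of the Gaussian procedure throughout a neighborhood of the pilot estimate.

Step 3 is the randomization of Bell and Doksum (1965). It makes the labels exactly i.i.d. uniform when the pilot is correct, so it exploits the same pivotal property as the Rank Lasso. The main difficulty is to prove that the rule in Step 4 exists.

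### 2.3 The imitation theorem

Let

$$\mathcal K=\{\gamma:\|\gamma\|_2\le1,\ \|\gamma\|_1\le\sqrt q\},\qquad \Gamma=\{\gamma:\|\gamma_{S^c}\|_1\le3\|\gamma_S\|_1\text{ for some }|S|\le q\}.$$

The positive constants $b_1,b_2,b_3$ below do not depend on $n$, and $b_1,b_3\ge1$.

**(C1)** (Bounded, nearly centered design) $|x_{ij}|\le b_1$ and $|\sum_ix_{ij}|\le b_1\sqrt{n\log p}$ for all $i,j$.

**(C2)** (Restricted eigenvalues) $\|X\gamma\|_2^2\ge b_2n\|\gamma\|_2^2$ on $\Gamma$, and $\|X\gamma\|_2^2\le b_3n$ on $\mathcal K$.

**(C3)** (Spread) The number $A=A_n\ge1$ satisfies $\sum_i(|x_i^T\gamma|-A)_+^2\le A^2q\log p$ on $\mathcal K$.

Condition (C3) only names a parameter: under (C1) it always holds with $A=b_1\sqrt q$. The only design requirement added to those of Wang et al. (2020) is therefore the upper bound in (C2). Typical designs allow a much smaller $A$.

**Lemma 1.** *Suppose the rows are i.i.d. with mean zero, bounded entries, bounded sub-Gaussian norm, and covariance eigenvalues bounded away from zero. If $q\log p=o(n)$, then with probability tending to one (C1)–(C3) hold with $A=O(\sqrt{\log n})$.*

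**Theorem 1.** *Assume (C1)–(C3), $p\ge n$, and*

$$A^2\,q\log p\,(q\log p+\log k)\,(\log n)^5=o(n). \tag{3}$$

*Fix $\sigma>0$, and let $T=T_n$ be any sequence of $k$-valued procedures.*

*(i) There are procedures $T'$, not depending on $F$, such that for every fixed $F$ with $I(F)>\sigma^{-2}$,*

$$\Delta(T',F;\,T,N_\sigma)\to0 .$$

*(ii) Suppose $F$ has a positive, twice differentiable density with $f'/f$ and $f''/f$ bounded, and $I(F)<\sigma^{-2}$. Then there are procedures $T'$, depending on $F$, such that $\Delta(T',N_\sigma;\,T,F)\to0$.*

**Remark 1.** If $\log k=O(q\log p)$, condition (3) follows from $q^3(\log p)^2(\log n)^5=o(n)$. For the designs of Lemma 1 it follows from $q\log p=o\{\sqrt n/(\log n)^3\}$. Both allow $\log p$ to grow as a power of $n$.

**Remark 2.** Nothing is assumed about how $T$ works. It may combine cross-validation, a nonconvex penalty and a normality check. The statement is conditional on $X$, and part (i) includes $I(F)=\infty$. Part (ii) covers the logistic law and all $t$ laws, including the Cauchy.

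### 2.4 A comparison inequality

Let $\mu$ be a probability measure on $\mathbb R$, and let $s$ be a bounded function with $\int s\,d\mu=0$. The *linear experiment with score $s$* consists of the laws

$$Q^s_\theta=\bigotimes_{i=1}^m\{1+\theta_is(z_i)\}\,\mu(dz_i).$$

We also regard $s$ as a random variable under $\mu$. We write $\eta\preceq\eta'$ if $Eg(\eta)\le Eg(\eta')$ for all convex $g$. A bounded, centered variable $\eta$ has *Stein kernel* $S$ if $E\{\eta g(\eta)\}=E\{S(\eta)g'(\eta)\}$ for all continuously differentiable $g$. In that case $ES(\eta)=\mathrm{Var}\,\eta$.

**Theorem 2.** *Let $s_0,s_1$ be scores, with possibly different base measures. Suppose $s_0\preceq\eta_0$ and $\eta_1\preceq s_1$, where all four variables are bounded by $L\ge1$. Suppose $\eta_0,\eta_1$ have Stein kernels with values in $[0,B]$, and*

$$\mathrm{Var}\,\eta_1-\mathrm{Var}\,\eta_0\ge\delta>0.$$

*Let $0<\tau\le1/(4L)$, $1\le R\le1/\tau$ and $\ell=\log(1/\tau)$. For every $k$-valued procedure $T_0$ there is a procedure $T_1$ such that*

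$$\sup_{\|\theta\|_\infty\le\tau,\ \|\theta\|_2\le R}\mathrm{TV}\big(Q^{s_1}_\theta T_1^{-1},\,Q^{s_0}_\theta T_0^{-1}\big)\le C\tau\big(\sqrt{\ell\log k}+LR\,\ell^{7/4}\big),$$

*where $C$ depends only on $B$ and $\delta$.*

**Remark 3.** Soft maxima and interpolation are standard in invariance principles (Chatterjee, 2006; Chernozhukov, Chetverikov and Kato, 2013), as are Stein kernels (Fang and Koike, 2021). Krzakala, Xu and Zdeborová (2016) used a Lindeberg argument to show that Fisher information determines the limiting mutual information in rank-one matrix estimation. A direct third-order expansion in our problem leads to a condition of roughly $(q\log p)^7=o(n)$. We avoid third derivatives. Instead we smooth the Bayes value so that its Hessian has both bounded norm and bounded trace, and then control the positive spectrum of a dependent random matrix. The trace calculation is in the spirit of Mackey et al. (2014).

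## 3 Efficiency and the limits of imitation

### 3.1 Efficiency without knowledge of the error law

Fix a loss $\mathcal D(\beta,a)\in[0,1]$ on $k$ actions. Let $\mathcal R(F)$ be the minimax risk over $\|\beta\|_0\le q$ when $F$ is known. Assume the conditions of Theorem 1, and let $F$ be smooth as in part (ii). For fixed $\sigma_-^2<1/I(F)<\sigma_+^2$, the theorem gives

$$\mathcal R(N_{\sigma_-})-o(1)\le\mathcal R(F)\le\mathcal R(N_{\sigma_+})+o(1).$$

This holds design by design, even when the Gaussian minimax risk is unknown. The level $\sigma$ can also be learned from the data.

**Corollary 1.** *Assume (C1)–(C3), $p\ge n$ and (3), and fix $\delta>0$. For any $k$-valued $T$ there is a procedure $T''$, depending on neither $F$ nor the loss, with the following property. For every fixed $F$ with $I(F)<\infty$, uniformly over $\|\beta\|_0\le q$,*

$$E_{\beta,F}\,\mathcal D(\beta,T'')\le\sup_{1\le\sigma^2I(F)\le1+\delta}E_{\beta,N_\sigma}\mathcal D(\beta,T)+o(1).$$

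### 3.2 Sharpness

**Theorem 3.** *Fix $\sigma>0$. In both parts, $T'$ may depend on $F$.*

*(i) Assume (C1), (C2) and $I(F)<\sigma^{-2}$. There are two-valued procedures $T$ with*

$$\liminf_n\inf_{T'}\Delta(T',F;\,T,N_\sigma)>0.$$

*(ii) Suppose $F$ has a positive density with $\log f$ Lipschitz. Let $X$ have independent uniform $\pm1$ entries, with $p\ge n^3$ and $1\le q=o(n)$. There is $c=c(F,\sigma)>0$ such that, with probability tending to one over $X$, some $2^{\lceil n/q\rceil}$-valued procedure $T$ satisfies*

$$\inf_{T'}\Delta(T',F;\,T,N_\sigma)\ge c.$$

**Remark 4.** Take a random sign design with $n^3\le p\le n^{O(1)}$. Theorem 1 applies when $q(q+\log k)\le n/(\log n)^9$. By part (ii), this range is optimal up to logarithmic factors whenever $\log k\ge q$. In particular, for procedures with $\exp\{O(q\log p)\}$ outputs, the boundary is at $q=\sqrt n$, up to logarithmic factors.

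**Remark 5.** With $q=1$, part (ii) rules out converting Cauchy, logistic or Laplace responses into Gaussian responses of any fixed variance on such a design. Theorem 1 therefore cannot be obtained from a Le Cam equivalence.

## 4 Conclusions and discussions

Under (C1)–(C3) and (3), an unknown error distribution performs at least as well as normal errors of any fixed variance above $1/I(F)$, in every problem with $k$ actions and bounded loss. For longer outputs this can fail, and Fisher information no longer suffices to compare error laws.

Three limitations should be noted. The imitation uses an upper bound $q$ on the sparsity, and its convergence is not uniform in $F$. It comes from a separation argument, and we have no polynomial-time implementation. Finally, we do not know whether the sparsity order $n^{1/3}$ is optimal for the worst design satisfying (C1) and (C2).

## References

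Bell, C. B. and Doksum, K. A. (1965). Some new distribution-free statistics. *Annals of Mathematical Statistics*, 36:203–214.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics*, 10:647–671.

Cai, T. T. and Zhou, H. H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. *Annals of Statistics*, 37:3204–3235.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability*, 34:2061–2076.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41:2786–2819.

Fang, X. and Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. *Annals of Applied Probability*, 31:1660–1686.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

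Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Mathematical Methods of Statistics*, 11:1–36.

Hájek, J. (1962). Asymptotically most powerful rank-order tests. *Annals of Mathematical Statistics*, 33:1124–1147.

Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests*. Academic Press.

Huber, P. J. (1981). *Robust Statistics*. Wiley.

Krzakala, F., Xu, J. and Zdeborová, L. (2016). Mutual information in rank-one matrix estimation. *IEEE Information Theory Workshop*, 71–75.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, 277–299. Springer.

Loh, P.-L. (2021). Scale calibration for high-dimensional robust regression. *Electronic Journal of Statistics*, 15:5933–5994.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

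Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B. and Tropp, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, 42:906–945.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics*, 24:2399–2430.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics*, 3:267–284.

Torgersen, E. (1970). Comparison of experiments when the parameter space is finite. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 16:219–249.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

Wang, L., Peng, B., Bradic, J., Li, R. and Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. *Journal of the American Statistical Association*, 115:1700–1714.

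## Appendix: Proofs

Unmarked norms are Euclidean or operator norms. We repeatedly use two facts: squared Hellinger distance is subadditive over products, and total variation is bounded by a constant times Hellinger distance.

### A.1 Proof of Theorem 2

In this subsection, constants depend only on $B$ and $\delta$. Let $\Theta$ be a finite set of vectors with $\|\theta\|_\infty\le\tau$ and $\|\theta\|\le R$. Let $\pi$ be a probability on $\Theta$, with points of zero mass discarded. For $y\in[-2L,2L]^m$, define

$$w_\theta=\pi_\theta\prod_i(1+\theta_iy_i),\qquad Z=\sum_\theta w_\theta,\qquad v_i=\Big(\sqrt{w_\theta/Z}\ \frac{\theta_i}{1+\theta_iy_i}\Big)_{\theta\in\Theta}.$$

Since $|\theta_iy_i|\le1/2$, we have $\|v_i\|\le2\tau$ and $\sum_i\|v_i\|^2\le4R^2$.

**Lemma A.** *Let $(y_i,h_i)$ be independent pairs with $Ey_i=0$, $|y_i|\le2L$, $|h_i|\le B$ and $Eh_i\le-\delta$. Put $M=\sum_ih_iv_iv_i^T$. There is $0<\kappa_0\le C\ell\tau^2$ such that*

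$$E\big[Z\,\mathrm{tr}\{M\,1(M>\kappa_0)\}\big]\le CL^2\tau^2R^2\ell^{7/2}.$$

*Proof.* Note that $EZ=1$. Set

$$\nu=\lceil2\log_2(1/\tau)\rceil,\qquad \varepsilon=\delta/(5B),\qquad \kappa_0=8\nu B\tau^2/\varepsilon.$$

For $\kappa\ge\kappa_0$, with $\mathrm i$ the imaginary unit, define

$$\chi(x)=\{1+\mathrm i(x/\kappa-1)\}^{-1},\qquad \psi(x)=|\chi(x)|^{2\nu}=\{1+(x/\kappa-1)^2\}^{-\nu}.$$

Then

$$Z\,\mathrm{tr}\{M\psi(M)\}=\sum_ih_iG_i,\qquad G_i=Z\,v_i^T\psi(M)v_i.$$

Fix $i$, and let a superscript $0$ denote evaluation at $(y_i,h_i)=(0,0)$. Thus $G_i^0$ is independent of $h_i$. We have

$$M=DM^0D+h_iv_iv_i^T,\qquad v_i=D'v_i^0,$$

where $D=\mathrm{diag}\{(1+\theta_iy_i)Z^0/Z\}^{1/2}$ and $D'=D\,\mathrm{diag}(1+\theta_iy_i)^{-1}$. The matrices $D$, $D^{-1}$ and $D'$ are within $CL\tau$ of the identity, and $|Z/Z^0-1|\le2L\tau$. We remove the two changes in $M$ separately.

*The rank-one change.* The function $\log\psi$ is $(\nu/\kappa)$-Lipschitz. Its divided differences therefore satisfy

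$$|\psi[a,b]|\le(\nu/\kappa)\{\psi(a)+\psi(b)\}.$$

For a symmetric matrix $N$, the derivative of $t\mapsto v^T\psi(N+tvv^T)v$ is $\sum_{a,b}\psi[\lambda_a,\lambda_b]v_a^2v_b^2$, written in an eigenbasis of $N+tvv^T$. Its absolute value is at most $2(\nu/\kappa)\|v\|^2$ times the function itself. With $\widetilde G_i=Zv_i^T\psi(DM^0D)v_i$, it follows that

$$e^{-\varepsilon}\widetilde G_i\le G_i\le e^{\varepsilon}\widetilde G_i. \tag{4}$$

*The diagonal change.* For symmetric $N$, we have $\|\chi(N)\|\le1$ and

$$\{D\chi(DND)D\}^{-1}-\chi(N)^{-1}=(1-\mathrm i)(D^{-2}-I).$$

Hence $\|\chi(DND)-\chi(N)\|\le CL\tau$, regardless of the size of $N$. The $\nu$th powers differ by at most $C\nu L\tau$. Since $\widetilde G_i^{1/2}=Z^{1/2}\|\chi(DM^0D)^\nu D'v_i^0\|$, we obtain

$$\big|\widetilde G_i^{1/2}-(G_i^0)^{1/2}\big|\le a_i:=C\nu L\tau\,(Z^0)^{1/2}\|v_i^0\|. \tag{5}$$

By (5), $|\widetilde G_i-G_i^0|\le\varepsilon G_i^0+Ca_i^2$. By (4) and (5), $|G_i-\widetilde G_i|\le4\varepsilon(G_i^0+a_i^2)$. Therefore

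$$E(h_iG_i)\le(-\delta+5\varepsilon B)\,EG_i^0+C\,Ea_i^2=C\,Ea_i^2.$$

Also $E(Z^0\|v_i^0\|^2)=\sum_\theta\pi_\theta\theta_i^2$. Summing over $i$ gives

$$E[Z\,\mathrm{tr}\{M\psi(M)\}]\le C\nu^2L^2\tau^2R^2. \tag{6}$$

On $(-\infty,0]$ we have $\psi\le2^{-\nu}\le\tau^2$, and $M$ has trace norm at most $4BR^2$. Thus (6) remains true, with a larger $C$, when the trace is restricted to positive eigenvalues.

If $\kappa_0\ge4BR^2$, the lemma is trivial. Otherwise, integrate the restricted inequality against $d\kappa/\kappa$ over $[\kappa_0,8BR^2]$, an interval of measure at most $C\ell$. For an eigenvalue $x>\kappa_0$, we have $\psi(x)\ge e^{-1}$ whenever $x\le\kappa\le x(1+\nu^{-1/2})$. Such an eigenvalue therefore contributes at least $x/(2e\sqrt\nu)$ to the integral. Since $\nu\le C\ell$, the lemma follows. □

**Proof of Theorem 2.** For a utility $U(\theta,a)\in[0,1]$, $1\le a\le k$, put

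$$V(y)=\max_a\sum_\theta w_\theta U(\theta,a).$$

Write $\mathcal V(\eta)=EV(y)$ when the $y_i$ are independent copies of $\eta$. The largest Bayes utility in the linear experiment with score $s$ is $\mathcal V(s)$. The function $V$ is convex in each coordinate, so

$$\mathcal V(s_0)-\mathcal V(s_1)\le\mathcal V(\eta_0)-\mathcal V(\eta_1). \tag{7}$$

*Smoothing.* For a probability vector $\rho$ on the actions, put $u_\theta=\sum_a\rho_aU(\theta,a)$, and let $\mathrm{Ent}(\rho)$ be its entropy. Given $0<\alpha\le1$ and $d>0$, define

$$\widetilde V=\max_\rho\sum_\theta w_\theta\Big\{u_\theta-\frac\alpha2u_\theta^2+\frac{\mathrm{Ent}(\rho)}d\Big\}.$$

Then $|\widetilde V-V|\le(\alpha+d^{-1}\log k)Z$. The maximizer is interior and nondegenerate, so $\widetilde V$ is smooth in $w$.

We compute its second derivative along $w_\theta(1+tg_\theta)$ at $t=0$. It equals $b^TH^{-1}b$, where $H$ is minus the Hessian of the objective in $\rho$ and $b$ is the mixed derivative in $(t,\rho)$. Both are taken on the tangent space of the simplex. By the first-order condition, $b$ is unchanged when $g$ is centered under $w/Z$. After centering, the entropy term contributes nothing to $b$.

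Put $o=(\sqrt{w_\theta/Z})_\theta$ and $x=(o_\theta g_\theta)_\theta$. Let $\Pi=\mathrm{diag}(1-\alpha u_\theta)(I-oo^T)$, which is a contraction. Let $\mathsf U$ be the matrix with entries $o_\theta U(\theta,a)$. The second derivative is then $Zx^TPx$, where

$$x^TPx=\sup_{\sum_a\zeta_a=0}\Big\{2\langle\Pi x,\mathsf U\zeta\rangle-\alpha\|\mathsf U\zeta\|^2-\frac1d\sum_a\frac{\zeta_a^2}{\rho_a}\Big\}.$$

The matrix $P$ is positive semidefinite. Dropping the last term shows that $\|P\|\le1/\alpha$. Dropping the middle term and the constraint shows that

$$x^TPx\le d\sum_a\rho_a\langle\Pi x,\mathsf Ue_a\rangle^2.$$

Since $\|\mathsf Ue_a\|\le1$, this gives $\mathrm{tr}\,P\le d$. Finally, $w$ is affine in $y_i$, so

$$\partial_i^2\widetilde V=Zv_i^TPv_i,$$

with the same $P=P(y)$ for every $i$.

*Interpolation.* Let $y_i=\sqrt t\,\eta_{1i}+\sqrt{1-t}\,\eta_{0i}$, with independent copies of $\eta_0$ and $\eta_1$. Let $S_0,S_1$ be the Stein kernels, and put $h_i=S_0(\eta_{0i})-S_1(\eta_{1i})$. These pairs satisfy the assumptions of Lemma A. For $0<t<1$, the Stein identities give

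$$-2\frac{d}{dt}E\widetilde V=E\sum_ih_i\partial_i^2\widetilde V=E\{Z\,\mathrm{tr}(PM)\}\le d\kappa_0+\frac1\alpha E\big[Z\,\mathrm{tr}\{M1(M>\kappa_0)\}\big].$$

The inequality holds pointwise, so the dependence of $P$ on $y$ is harmless. Thus the right side of (7) is at most

$$C\big\{\alpha+d^{-1}\log k+d\ell\tau^2+\alpha^{-1}L^2\tau^2R^2\ell^{7/2}\big\}.$$

Choose $d=\{\log k/(\ell\tau^2)\}^{1/2}$ and $\alpha=L\tau R\ell^{7/4}$. If this $\alpha$ exceeds one, the theorem is trivial. Otherwise we obtain, for all $\pi$ and $U$,

$$\mathcal V(s_0)-\mathcal V(s_1)\le e_*:=C\tau\big(\sqrt{\ell\log k}+LR\ell^{7/4}\big).$$

*Separation.* The arrays of output probabilities attainable in experiment 1 form a convex subset of $\mathbb R^{\Theta\times k}$. Give this space the norm $\max_\theta\|\cdot\|_1$. Each functional of dual norm at most one has coefficients $\pi_\theta\{2U(\theta,a)-1\}$ for some $\pi$ and $U$. By convex separation, the array of $T_0$ is within distance $2e_*$ of that set. Hence some $T_1$ has total variation error at most $2e_*$ on $\Theta$.

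Both experiments are Lipschitz in $\theta$ in total variation. Taking $\Theta$ to be a sufficiently fine net gives error at most $3e_*$ on the whole parameter set. □

After enlarging $C$, we may take $T_1$ to be the first suitable member of a fixed countable $L^1$-dense family of rules. It then depends measurably on any auxiliary parameters, as required below.

### A.2 Proof of Theorem 1

We first record two facts.

*(a)* Suppose a centered variable $\eta$ is supported on a bounded interval, and its law dominates $c$ times Lebesgue measure there. Then it has a Stein kernel in $[0,E|\eta|/c]$. This follows from

$$E\{\eta g(\eta)\}=\int g'(x)\,E\{\eta1(\eta>x)\}\,dx.$$

*(b)* Let $\mu$ be $N_\sigma$ conditioned on $|z|\le3\sigma\sqrt{\log n}$, and let $s_G(z)=z/\sigma^2$. Integration by parts shows that $s_G$ has a Stein kernel in $[0,\sigma^{-2}]$. Its variance tends to $\sigma^{-2}$ from below. If $|t|\sqrt{\log n}$ is small, then on the truncation interval

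$$\exp\{tz/\sigma^2-t^2/(2\sigma^2)\}=1+ts_G(z)+O\{t^2(1+z^2)\}.$$

So the squared Hellinger distance between $N(t,\sigma^2)$ and $(1+ts_G)\mu$ is $O(t^4+n^{-2})$.

**Lemma B.** *Suppose $m\asymp n$, $1\le R\le C\tau\sqrt n$, and*

$$\tau^2\{R^2(\log n)^{9/2}+\log k\,\log n\}\to0.$$

*Consider observations $r=\theta+\epsilon\in\mathbb R^m$, where $\theta$ ranges over the set defined by*

$$\|\theta\|\le R,\qquad \sum_i(|\theta_i|-\tau)_+^2\le C\tau^2R^2,\qquad \Big|\sum_i\theta_i\Big|\le C\tau R\sqrt n. \tag{8}$$

*Both assertions of Theorem 1 hold in this model, with errors tending to zero uniformly in $T$.*

*Proof of (i).* Constants may depend on $F$ and $\sigma$. Reserve the first $N=\lceil R/\tau\rceil$ observations for calibration, and call the other $m'$ the main observations. Since $\tau R\to0$,

$$N=O(\sqrt n),\qquad N/R^2\to\infty,\qquad \tau^2N\to0,\qquad R^2/\sqrt n\to0.$$

Define $\theta^\circ$ to be zero on the calibration rows. On the main rows, clip $\theta$ at $\pm\tau$ and then center it. By (8),

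$$\|\theta-\theta^\circ\|\to0,\qquad \|\theta^\circ\|_\infty\le2\tau,\qquad \|\theta^\circ\|\le R,\qquad \sum_i\theta_i^\circ=0. \tag{9}$$

*Calibration.* For $\omega>0$, let $F_\omega=F*N_\omega$. Its density $f_\omega$ is positive and has a bounded derivative. For $J\ge2$, put

$$c_j=F_\omega^{-1}(j/J),\qquad s_j=J\{f_\omega(c_{j-1})-f_\omega(c_j)\},$$

with $f_\omega(\pm\infty)=0$. The number $s_j$ is the conditional mean of $-f_\omega'/f_\omega$ on the $j$th bin. Hence $J^{-1}\sum_js_j^2\to I(F_\omega)$ as $J\to\infty$. By (2), $\liminf_{\omega\to0}I(F_\omega)\ge I(F)$.

Define $\hat s_j$ in the same way, with $F$ replaced by the empirical law of the calibration observations. Then $\sum_j\hat s_j=0$ and $|\hat s_j|\le J/\omega$. Fix $(J,\omega)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the estimates of $F_\omega$ and $f_\omega$ have uniform error

$$O_P(N^{-1/2})+O\Big(N^{-1}\sum_{i\le N}|\theta_i|\Big)=O_P(N^{-1/2}+\tau)=o_P(1/R).$$

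The estimated quantiles have the same accuracy. Consequently $\max_j|\hat s_j-s_j|=o_P(1/R)$.

List the pairs $(J,\omega)$ with $1/\omega\in\mathbb N$ in a sequence indexed by $l$, so that each pair occurs infinitely often. Select the first $l$ for which

$$J^{-1}\sum_j\hat s_j^2\ge\sigma^{-2}+1/l.$$

If there is none, give an arbitrary output. Because $I(F)>\sigma^{-2}$, the selected $l$ is at most some $l_0(F,\sigma)$ with probability tending to one. The calibration rows are independent of the main rows. We may therefore condition on them and treat $J,\omega,l$ as fixed.

*Rank labels.* Add independent $N_\omega$ noise to the main observations, obtaining $\tilde r_i$. Replacing $\theta$ by $\theta^\circ$ changes their law by at most $\|\theta-\theta^\circ\|/\omega=o(1)$ in total variation. The same replacement costs $o(1)$ in the Gaussian model. From now on, write $\theta$ for $\theta^\circ$.

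Draw $m'$ independent uniform labels from $\{1,\ldots,J\}$. Sort them and assign them in the order of the $\tilde r_i$. Call the resulting vector $z'$. We claim that

$$\mathrm{TV}\{\mathcal L(z'),Q_\theta^s\}\to0, \tag{10}$$

where the base measure is uniform on the labels.

Let $W_i=F_\omega(\tilde r_i)$ and $z_i=\lceil JW_i\rceil$, and put

$$\Lambda(z)=\prod_i(1+\theta_is_{z_i}).$$

Denote the law of $W$ by $\mathbb P$. Let $\widetilde{\mathbb P}$ be the law with density $\Lambda(z)$ on $[0,1]^{m'}$. Around each interior point $j/J$, place a window of half-width $g=R^{-1}n^{-1/4}$. Then $g\sqrt n\to\infty$ and $gR^2\to0$.

Coarsen $W_i$ by recording its exact value if it falls in a window, and only its bin otherwise. On the windows, both densities of $W_i$ are $1+O(|\theta_i|)$. The $J$ remaining cells have probabilities bounded away from zero, and these differ between the two laws by $O(\theta_i^2+|\theta_i|g)$. The coarsened product laws therefore have squared Hellinger distance $O(gR^2+\tau^2R^2)=o(1)$.

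Since $\sum_i\theta_i=0$, under both laws

$$E\,\#\{i:W_i\le u\}=m'u+O(R^2).$$

By Chebyshev's inequality, the following event has probability tending to one under both: for each $j<J$, the number of drawn labels at most $j$ lies between $\#\{W_i\le j/J-g\}$ and $\#\{W_i\le j/J+g\}$. On this event, $z'$ is obtained by cutting at one point in each window. The event, and $z'$ on it, are functions of the coarsened data and the drawn labels. It thus suffices to prove (10) under $\widetilde{\mathbb P}$.

If the $W_i$ are i.i.d. uniform, then the $z_i'$ are exactly i.i.d. uniform. Weighting this joint null law by $\Lambda(z')$ therefore gives a probability law under which $z'\sim Q_\theta^s$. Weighting it by $\Lambda(z)$ gives $\widetilde{\mathbb P}$. The distance between these two joint laws is

$$\widetilde E\{1-\Lambda(z')/\Lambda(z)\}_+. \tag{11}$$

On the event above, $\log\{\Lambda(z')/\Lambda(z)\}$ is a sum of $J-1$ terms of the form

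$$\pm\sum_ia_i\,1(W_i\text{ lies between }j/J\text{ and }u),\qquad |u-j/J|\le g,$$

where

$$a_i=\log\frac{1+\theta_is_j}{1+\theta_is_{j+1}}=\theta_i(s_j-s_{j+1})+O(\theta_i^2).$$

For fixed $u$, such a sum has mean $O(gR^2)$, again because $\sum_i\theta_i=0$. Symmetrize, order the $W_i$ on each side of $j/J$, and apply Doob's inequality. The supremum over $u$ of the centered sum then has expectation $O\{(g\sum_ia_i^2)^{1/2}\}=O(R\sqrt g)$. Thus the log ratio tends to zero in probability. So (11) tends to zero, which proves (10).

*The imitation.* Replacing $s$ by $\hat s$ in (10) costs $O(R\max_j|\hat s_j-s_j|)=o_P(1)$. By fact (b), the Gaussian main observations are within $o(1)$ of $Q_\theta^{s_G}$, since $\sum_i\theta_i^4\le4\tau^2R^2$. Let $T_0$ be $T$ with the calibration rows filled by fresh $N_\sigma$ variables.

Apply Theorem 2 with $s_0=\eta_0=s_G$ and $s_1=\hat s$. For $\eta_1$, take $s_1$ times an independent multiplier. The multiplier equals one with probability $1-a$ and is uniform on $[0,1]$ otherwise. Since $s_1$ is centered, $\eta_1\preceq s_1$. For a small $a=a(l,\sigma)>0$,

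$$\mathrm{Var}\,\eta_1\ge\sigma^{-2}+1/(2l).$$

On $[\min\hat s,\max\hat s]$, the law of $\eta_1$ dominates $a\omega/J^2$ times Lebesgue measure. Fact (a) therefore gives a bounded Stein kernel.

Use $2\tau$ in place of $\tau$, with $L=O(\sqrt{\log n})$ and $\ell=O(\log n)$. The error in Theorem 2 is

$$O\big[\tau\{\sqrt{\log n\log k}+R(\log n)^{9/4}\}\big]=o(1).$$

Applying the resulting rule to $z'$ proves (i). The construction uses the observations, $T$, $\sigma$, $\tau$ and $R$, but not $F$.

*Proof of (ii).* Both error laws have finite Fisher information, so clipping $\theta$ at $\pm\tau$ costs $o(1)$ in each model. Put $s_0=-f'/f$, and suppose $|s_0|\le b$. Uniformly in $x$,

$$f(x-t)/f(x)=1+ts_0(x)+O(t^2).$$

The $F$ model is therefore within $o(1)$ of the linear experiment with base measure $F$ and score $s_0$.

Let $\eta_0$ equal $s_0$ with probability $1-a$, and be uniform on $[-2b,2b]$ otherwise. In convex order, that uniform law dominates the symmetric law on $\{-b,b\}$, which dominates $s_0$. Thus $s_0\preceq\eta_0$. For small fixed $a$, we have $\mathrm{Var}\,\eta_0<\sigma^{-2}$, and fact (a) applies. Theorem 2 with $s_1=\eta_1=s_G$, together with fact (b), completes the proof. □

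**Proof of Theorem 1.** Condition (3) implies $q\sqrt{\log p/n}\to0$.

Apply Hoeffding's inequality for sampling without replacement and a union bound. This gives a split into two halves whose column means and normalized Gram matrices are entrywise within $C\sqrt{\log p/n}$ of those of $X$. On $\Gamma$ we have $\|\gamma\|_1\le4\sqrt q\|\gamma\|$. Each half, after centering, therefore satisfies the lower bound in (C2) with constant $b_2/2$ for large $n$.

We use Theorem 1 and Lemma 2 of Wang et al. (2020), with their $c=2$ and $\alpha_0=1/p$, in the following form. Suppose the design is bounded and centered and satisfies the lower restricted eigenvalue bound on $\Gamma$. Suppose also that $q\sqrt{\log p/n}\to0$, and that $\epsilon_1-\epsilon_2$ has a density bounded below near zero. Then, with probability $1-O(1/p)$, the Rank Lasso $\hat\beta$ with its pivotal tuning parameter satisfies

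$$\hat\beta-\beta\in\Gamma,\qquad \|\hat\beta-\beta\|\le C\sqrt{q\log p/n}.$$

Centering does not change the rank loss. Adding independent $N(0,1)$ noise to the responses used by the pilot ensures the density condition for every $F$. Put

$$e_n=(\log n)^{1/8}\sqrt{q\log p/n}.$$

On either half, under $F$ or $N_\sigma$, we obtain a pilot with

$$\inf_{\|\beta\|_0\le q}\Pr(\beta-\hat\beta\in e_n\mathcal K)\to1. \tag{12}$$

Set $\tau=Ae_n$ and $R=\sqrt{b_3n}\,e_n$. On the event in (12), the restriction $\theta$ of $X(\beta-\hat\beta)$ to either half satisfies (8). The first two bounds follow from (C2) and (C3). The third follows from

$$\Big|\sum_i\theta_i\Big|\le C\sqrt{n\log p}\,\sqrt q\,e_n\le C\tau R\sqrt n.$$

Condition (3) gives the growth assumptions of Lemma B.

For (i), write $(Y_1^*,Y_2^*)$ for the two halves with Gaussian errors and $(Y_1,Y_2)$ for the halves with errors from $F$. Let $X_1,X_2$ be the corresponding blocks of rows. Condition on $Y_1^*$ and its pilot $\hat\beta_1$. Apply Lemma B to the $k$-valued rule

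$$r\mapsto T(Y_1^*,\,X_2\hat\beta_1+r).$$

This defines a $k$-valued procedure $\widetilde T(Y_1^*,Y_2)$. By (12), its law is within $o(1)$ of that of $T(Y_1^*,Y_2^*)$.

Next condition on $Y_2$ and its pilot $\hat\beta_2$. Apply Lemma B to

$$r\mapsto\widetilde T(X_1\hat\beta_2+r,\,Y_2).$$

This defines $T'(Y_1,Y_2)$ at a further cost of $o(1)$. Both errors are uniform in $\beta$, because Lemma B is uniform in the rule and in $\theta$. Neither replacement uses $F$.

Part (ii) follows by exchanging the two error laws and using part (ii) of Lemma B. □

### A.3 Proofs of Lemma 1 and Corollary 1

**Proof of Lemma 1.** Condition (C1) follows from Hoeffding's inequality. Let $\Sigma$ be the covariance of a row. The Gaussian width of $\Sigma^{1/2}\mathcal K$ is $O(\sqrt{q\log p})$. For a fixed set $S$ of rows, the deviation inequality of Liaw et al. (2017) gives

$$\sup_{\gamma\in\mathcal K}\Big|\|X_S\gamma\|-\sqrt{|S|}\,\|\Sigma^{1/2}\gamma\|\Big|\le C(\sqrt{q\log p}+u)$$

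with probability at least $1-2e^{-u^2}$. Unit vectors in $\Gamma$ belong to $4\mathcal K$, so taking all rows proves (C2).

Now take $u^2=3|S|\log n$ and a union bound over nonempty $S$. With probability tending to one,

$$\|X_S\gamma\|^2\le C_1(q\log p+|S|\log n)\quad\text{for all }S\text{ and all }\gamma\in\mathcal K.$$

Choose $A^2=2C_1\log n$ and $S=\{i:|x_i^T\gamma|>A\}$. Then $C_1|S|\log n\le\|X_S\gamma\|^2/2$. Hence $\|X_S\gamma\|^2\le2C_1q\log p$, which proves (C3). □

**Proof of Corollary 1.** Let $r_i$ be the residuals from a pilot satisfying (12). With probability tending to one,

$$\max_i|r_i-\epsilon_i|\le b_1\sqrt q\,e_n=o(1/\log n).$$

Put $a_n=\log\log n$. Let $\hat I$ be the supremum of $n^{-1}\sum_i\{2g'(r_i)-g(r_i)^2\}$ over smooth $g$ supported in $[-a_n,a_n]$ with $|g|,|g'|,|g''|\le a_n$.

The functions $2g'-g^2$ have Lipschitz constant $O(a_n^2)$ and total variation $O(a_n^3)$. Their averages over the residuals therefore converge to their $F$-means uniformly over this class. By (2), $\hat I\to I(F)\in(0,\infty)$ in probability, uniformly in $\beta$.

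We now use Le Cam's discretization device. Draw $u$ uniformly from $[0,1]$. Let $\hat\sigma^2$ be the smallest point of the grid $\{(1+\delta)^{j+u}:j\in\mathbb Z\}$ above $1/\hat I$. For almost every $u$, with probability tending to one, $\hat\sigma$ equals a constant $\sigma_u$ with $1<\sigma_u^2I(F)<1+\delta$.

Let $T''$ be the procedure of Theorem 1(i) at level $\hat\sigma$. Given $u$, it agrees with the procedure at level $\sigma_u$ with probability tending to one. Theorem 1(i) and dominated convergence in $u$ give the result. □

### A.4 Proof of Theorem 3

**Part (i).** Compare $\beta=0$ with $\beta=e_1/\|Xe_1\|$. The corresponding mean vector has norm one and largest entry $O(n^{-1/2})$. By local asymptotic normality (Hájek and Šidák, 1967, Chapter VI), the log likelihood ratio under $F$ and $\beta=0$ converges to $N\{-I(F)/2,I(F)\}$. The total variation distance between the two laws therefore tends to $2\Phi\{\sqrt{I(F)}/2\}-1$.

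Under $N_\sigma$, the likelihood ratio test separates the two laws by $2\Phi\{1/(2\sigma)\}-1$. This is strictly larger, so that test cannot be imitated.

**Part (ii).** Let $b>0$ be the Lipschitz constant of $\log f$. Put $m=\lceil n/q\rceil$ and $\tau^2=q/n$. Then $m\to\infty$, $\tau\to0$ and $\tau\sqrt m\to1$. Choose $\alpha\in(0,1)$ so small that $z=\Phi^{-1}(1-\alpha/2)$ satisfies

$$\varphi(z)/\sigma\ge4b\alpha.$$

This is possible because $\varphi(z)\ge z\alpha/2$.

The actions are the vectors $a\in\{0,1\}^m$ with at most $\alpha m$ ones. Put

$$S_a=(\tau\sqrt m)^{-1}\sum_{i\le m}a_i\theta_i,$$

and let $U(\theta,a)$ be $S_a$ clipped to $[-K,K]$. Give utility zero to any other element of $\{0,1\}^m$.

Consider the prior $\theta=n^{-1/2}\sum_{l=1}^q\xi_l$, where the $\xi_l\in\{-1,1\}^n$ are independent with laws $\mu_l$. Let $v_F$ and $v_N$ be the largest Bayes utilities based on $Y=\theta+\epsilon$ under the two error laws.

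*Uniform $\mu_l$.* The $\theta_i$ are now i.i.d., symmetric and sub-Gaussian, with variance $\tau^2$. Only the first $m$ responses are relevant. Let $\Lambda$ be their likelihood ratio against $\theta=0$, and let $E_0$ denote expectation when these responses are pure noise, independent of $\theta$. For either error law,

$$E_0\Lambda^2\le(1+C\tau^2)^m\le C.$$

For $F$, this uses $|f(y-t)/f(y)-1|\le e^{b|t|}-1$. For any rule, $E_0S_a^4\le3$, and $|S_a-U|\le S_a^2/K$. By the Cauchy–Schwarz inequality, clipping changes its Bayes utility by at most $C/K$. Fix $K$ so that $C/K\le b\alpha/2$.

Under $F$, symmetry gives $|E(\theta_i\mid Y_i,|\theta_i|)|\le|\theta_i|\tanh(b|\theta_i|)\le b\theta_i^2$. Hence, for large $n$,

$$|E(\theta_i\mid Y_i)|\le b\,\frac{E(\theta_i^2e^{b|\theta_i|})}{Ee^{-b|\theta_i|}}\le2b\tau^2.$$

It follows that $v_F\le2b\alpha+b\alpha/2+o(1)$.

Under $N_\sigma$, use $a_i=1(Y_i>\sigma z)$, replacing $a$ by zero if it has more than $\alpha m$ ones. That event has probability at most $e^{-cm}$, so it changes $ES_a$ by $o(1)$. Moreover,

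$$E\{\theta_i\Phi(\theta_i/\sigma-z)\}=\tau^2\{\varphi(z)/\sigma+o(1)\}.$$

Thus $v_N\ge4b\alpha-b\alpha/2-o(1)$, and

$$v_N-v_F\ge b\alpha-o(1). \tag{13}$$

*Passage to the fixed design.* Choose $q$ disjoint blocks of $p'=\lfloor p/q\rfloor$ columns of $X$. One at a time, replace each $\mu_l$ by the empirical law of the columns in block $l$.

During the $l$th replacement, condition on the other blocks. Let $\Lambda_x(y)$ be the density of $Y$ given $\xi_l=x$, and let $\Lambda_0$ be the density with that summand removed. By joint convexity of the chi-squared divergence, for either error law,

$$\int\Lambda_x^2/\Lambda_0\le(1+C/n)^n\le C.$$

The Bayes utility has the form $\int\max_a\{\int g_a(x,y)\,\mu_l(dx)\}\,dy$, where $|g_a(x,y)|\le K\Lambda_x(y)$. Apply symmetrization and the sub-Gaussian maximal inequality over at most $2^m$ actions. The expected absolute change is at most

$$CK\sqrt{m/p'}\int\{E_x\Lambda_x(y)^2\}^{1/2}dy\le CK\sqrt{m/p'}\,\Big\{E_x\int\Lambda_x^2/\Lambda_0\Big\}^{1/2}\le CK\sqrt{m/p'},$$

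where $x$ is uniform on $\{-1,1\}^n$. The total expected change over all $q$ replacements is $O(q\sqrt{n/p})=o(1)$.

After all replacements, $\theta=X\beta$ with $\beta$ having $q$ nonzero entries. By (13), $v_N-v_F\ge b\alpha/2$ with probability tending to one over $X$. Let $T$ be the Gaussian Bayes rule for this prior. Since $|U|\le K$, every procedure $T'$ satisfies

$$\Delta(T',F;\,T,N_\sigma)\ge b\alpha/(4K).\qquad\square$$
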